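# Tilt-Averaged Barrier Functions and the Safe Volume Lost to Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backup control certifies a set of states through the minimum of a barrier function along a predicted trajectory. Rabiee and Hoagg replace this minimum by a soft minimum, which gives one smooth constraint but discards part of the set. This paper determines how much volume a smooth barrier function of curvature at most $K$ must discard. We consider one backup control, a fixed horizon, and twice continuously differentiable data. We assume a bounded safe set, a strictly safe and strictly invariant backup set, and a transversality condition that is generic for smooth data. If the certified set has a corner, then the least lost volume is of order $K^{-2}$. This order is attained by tilting the prediction linearly in time and averaging the hard minimum over the slope. The resulting function is computed from the predicted samples in linear time. With a small bias and fine enough sampling, its constraint is strictly feasible under the actuator limits. If, in addition, some backup trajectory has a simple graze, then the soft minimum loses volume of order at least $K^{-1}$, for every sample time and every nonnegative margin that keeps it inside the certified set.

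## 1. Introduction

A barrier function (BF) turns a safety requirement into an affine constraint on the control, which can be enforced by a quadratic program [2]. Under actuator limits, that constraint can be infeasible. Backup methods [3,4] address this difficulty by predicting the trajectory under a known control. They certify the set $\mathcal S_*$ of states whose prediction stays safe and ends in a small invariant set. This set is described by a minimum over time, so its boundary generally has corners.

Rabiee and Hoagg [1] sample the prediction and combine the samples with a soft minimum of sharpness $\rho$. They obtain a single constraint, and they note that $\rho$ trades conservatism against regularity. Their error bound is of order $(\log N)/\rho$ for $N$ samples. Later work gives feasibility conditions for such smoothed BFs [5] and shows that smoothing can close narrow passages [6]. Other filters avoid smoothing by imposing many constraints [3,7,8] or by blending controls without an optimization [9].

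Known lower bounds suggest that the soft minimum leaves little room for improvement. Among convex smoothings of a maximum with a given smoothness in the infinity norm, log-sum-exp has the least worst-case error up to a constant factor [10,11]. However, these bounds treat the arguments as unrelated numbers, and they do not measure the size of the discarded set. Sparse smoothings [12,13] are exact when one argument is well separated from the others, but that separation fails for fine samples of a trajectory that grazes an obstacle. Smoothings that preserve the sign exactly [14] lose no volume, but their gradient must vanish at corners.

This paper finds the best possible order of the trade-off under Assumptions 1 and 2 below. First, we construct a BF from the same samples as [1] and give conditions under which its constraint is strictly feasible (Theorem 1). Second, we show that it can achieve curvature $K$ while losing volume $O(K^{-2})$ (Theorem 2). Tangencies of any order are allowed. Third, if $\mathcal S_*$ has a corner, then no BF whose zero-superlevel set lies in $\mathcal S_*$ has a better order (Theorem 3). Finally, if $\mathcal S_*$ also has a simple graze, then the soft-minimum BF loses volume $\Omega(K^{-1})$ (Theorem 4). Thus, to lose only a small volume $V$, the soft minimum needs curvature at least of order $1/V$, whereas order $1/\sqrt V$ is necessary and sufficient.

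The construction uses ideas from other settings. Averaging an optimal value over linear perturbations is a standard smoothing device [15]. The monotonicity argument for Theorem 1(a) is a one-dimensional form of the stability argument for follow-the-perturbed-leader [16,17]. The bias in Theorem 1(c) is a constraint tightening that grows along the horizon, as in [18]. To our knowledge, the resulting BF and the volume bounds are new.

All comparisons are asymptotic for a fixed system and horizon. We do not treat multiple backup controls, and the lower bounds do not apply to filters that avoid a single smooth BF.

## 2. Notation

For $\rho>0$, define $\operatorname{softmin}_\rho(z_1,\ldots,z_k)\triangleq-\frac1\rho\log\sum_{i=1}^k e^{-\rho z_i}$. This value lies between $\min_i z_i-(\log k)/\rho$ and $\min_i z_i$.

A prime denotes the derivative with respect to the state, and $L_\psi\eta\triangleq\eta'\psi$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$. Lebesgue measure is denoted by $\operatorname{vol}$.

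## 3. Problem Formulation

Let $n\ge2$, and consider the system $\dot x=f(x)+g(x)u$ with state $x\in\mathbb R^n$ and control $u$ in a nonempty bounded polytope $\mathcal U$. The safe set is $\mathcal S_{\rm s}\triangleq\{h_{\rm s}\ge0\}$, the backup set is $\mathcal S_{\rm b}\triangleq\{h_{\rm b}\ge0\}$, and the backup control is $u_{\rm b}:\mathbb R^n\to\mathcal U$. Let $\phi(x,\tau)$ be the flow of $\tilde f\triangleq f+gu_{\rm b}$, which we assume exists for all $\tau\ge0$.

**Assumption 1.** The functions $f,g,u_{\rm b},h_{\rm s},h_{\rm b}$ are twice continuously differentiable. The set $\mathcal S_{\rm s}$ is bounded, and $\mathcal S_{\rm b}$ is nonempty. Moreover, $h_{\rm s}>0$ on $\mathcal S_{\rm b}$, and $L_{\tilde f}h_{\rm b}>0$ on $\{h_{\rm b}=0\}$.

Assumption 1 makes $\mathcal S_{\rm b}$ forward invariant under $u_{\rm b}$, so it strengthens [1, Assumption 1].

Fix a horizon $T>0$. We assign the terminal condition to the artificial time $2T$. Specifically, let $\mathcal T_*\triangleq[0,T]\cup\{2T\}$, and define

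$$
z(x,\tau)\triangleq\begin{cases}h_{\rm s}(\phi(x,\tau)),&\tau\in[0,T],\\ h_{\rm b}(\phi(x,T)),&\tau=2T,\end{cases}
\qquad h_*(x)\triangleq\min_{\tau\in\mathcal T_*}z(x,\tau).
$$

The set $\mathcal S_*\triangleq\{h_*\ge0\}$ satisfies $\mathcal S_{\rm b}\subseteq\mathcal S_*\subseteq\mathcal S_{\rm s}$ and is forward invariant under $u_{\rm b}$ [1, Propositions 2 and 3].

For a positive integer $N$, let $T_{\rm s}\triangleq T/N$ and $\mathcal T\triangleq\{0,T_{\rm s},\ldots,NT_{\rm s}\}\cup\{2T\}$. The BF used in [1] is $h_\rho-\epsilon$, where $\epsilon\ge0$ is a margin and

$$
h_\rho(x)\triangleq\operatorname{softmin}_\rho\big(z(x,\tau):\tau\in\mathcal T\big).\tag{1}
$$

Fix a closed ball $\mathcal D$ whose interior contains $\mathcal S_{\rm s}$. We call a continuously differentiable $\hat h:\mathcal D\to\mathbb R$ *certified* if $\{\hat h\ge0\}$ is a nonempty subset of $\mathcal S_*$. Its *lost volume* and *curvature* are

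$$
V(\hat h)\triangleq\operatorname{vol}\{x\in\mathcal S_*:\hat h(x)<0\},\qquad
K(\hat h)\triangleq\frac{\text{Lipschitz constant of }\hat h'\text{ on }\mathcal D}{\min\{\|\hat h'(x)\|:\hat h(x)=0\}},
$$

where $K(\hat h)=\infty$ if the denominator is zero. Rescaling $\hat h$ does not change $K(\hat h)$. The curvature bounds how fast the normal to $\{\hat h=0\}$ turns, and this normal determines the control constraint on the boundary.

We seek a certified $\hat h$ with the following properties:

- (O1) $K(\hat h)$ does not exceed a given bound.
- (O2) $V(\hat h)$ is as small as possible.
- (O3) For some $\alpha>0$ and each $x$ with $\hat h(x)\ge0$, some $u\in\mathcal U$ satisfies $L_f\hat h(x)+L_g\hat h(x)u+\alpha\hat h(x)>0$.

## 4. Contacts of the Trajectory Under the Backup Control

Dots on $z$ denote derivatives with respect to $\tau\in[0,T]$. Since $\phi'(x,\tau)\tilde f(x)=\tilde f(\phi(x,\tau))$, we have

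$$
z'(x,\tau)\tilde f(x)=\dot z(x,\tau)\ \text{ for }\tau\le T,\qquad z'(x,2T)\tilde f(x)=L_{\tilde f}h_{\rm b}(\phi(x,T)).\tag{2}
$$

For $\sigma\in[0,T]$ and $\tau\in\mathcal T_*$, define the secant slope

$$
s(x,\sigma,\tau)\triangleq\frac{z(x,\tau)-z(x,\sigma)}{\tau-\sigma},\qquad s(x,\sigma,\sigma)\triangleq\dot z(x,\sigma).
$$

For $\tau\le T$, the slope is an average of $\dot z$, so $s$ and $s'$ are continuous. Let $l_0,\ldots,l_4>0$ be such that, for $x\in\mathcal D$ and all times,

$$
|s|\le l_0,\quad\|z'\|\le l_1,\quad\|z''\|\le l_2,\quad\|s'\|\le l_3,\quad|\ddot z|\le l_4 .
$$

If $h_*(x)=0$, then each $\tau\in\mathcal T_*$ with $z(x,\tau)=0$ is a *contact time* of $x$. We call $x$ a *corner* if it has at least two contact times. We call $x$ a *simple graze* if it has exactly one contact time $\tau$, and this time satisfies $0<\tau<T$ and $\ddot z(x,\tau)>0$.

**Assumption 2.** For each $x$ with $h_*(x)=0$, the following hold:

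*(a)* The gradients $z'(x,\tau)$ at the contact times of $x$ are linearly independent.

*(b)* If $\tau\le T$ is a contact time and $\dot z(x,\tau)=0$, then $z'(x,\tau)$ and $\dot z'(x,\tau)$ are linearly independent.

Assumption 2 does not require $\ddot z\ne0$ at a tangency. The first result shows that the assumption is generic in every dimension.

**Proposition 1.** Suppose that Assumption 1 holds with infinitely differentiable data. Let $\chi$ be infinitely differentiable, positive on $\operatorname{int}\mathcal D$, and zero elsewhere. Then, for almost every sufficiently small polynomial $P$ of degree at most $n$, Assumptions 1 and 2 hold with $h_{\rm s}+\chi P$ in place of $h_{\rm s}$.

*Proof.* The perturbed safe set lies in $\operatorname{int}\mathcal D$, and Assumption 1 persists for small $P$. We use parametric transversality [19, Ch. 2]: if $0$ is a regular value of a smooth map $G(y,P)$, then it is a regular value of $G(\cdot,P)$ for almost every $P$.

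A trajectory from $\mathcal S_*$ lies in $\mathcal S_{\rm b}$ from time $T$ onward, and the perturbed safety function is positive there. Thus, $T$ is not a contact time, and the state at a contact time $\tau<T$ is neither periodic nor an equilibrium. In particular, different contact times below $T$ give different states.

To verify (a), consider $k\le n+1$ distinct times, each of which is fixed at $0$, fixed at $2T$, or free in $(0,T)$. Let $G\triangleq(z(x,\tau_i))_{i=1}^k$, viewed as a function of $x$, the free times, and $P$. Restrict it to the open set where the states $\phi(x,\tau_i)$ with $\tau_i<T$ are distinct and lie in $\operatorname{int}\mathcal D$.

Polynomials of degree at most $n$ take arbitrary values at $n+1$ distinct points. The terminal component does not depend on $P$, and its gradient is nonzero at its zeros because $\phi'$ is invertible. Hence, $0$ is a regular value of $G$. For almost every $P$, it is therefore a regular value of each of the finitely many maps $G(\cdot,P)$. At contact times in $(0,T)$ we have $\dot z=0$, so regularity means that the gradients $z'(x,\tau_i)$ are independent. This excludes $n+1$ contact times and gives (a).

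To verify (b), apply the same theorem to $\big(h_{\rm s}+\chi P,\,L_{\tilde f}(h_{\rm s}+\chi P)\big)$ on $\{y\in\operatorname{int}\mathcal D:\tilde f(y)\ne0\}$. Its derivative with respect to $P$ is onto. Thus, for almost every $P$, its two components have independent gradients at their common zeros. Multiplying these gradients by $\phi'$ gives (b). $\square$

The next result provides coordinates near the boundary of $\mathcal S_*$.

**Proposition 2.** Suppose that Assumptions 1 and 2 hold.

*(a)* Let $h_*(x_0)=0$, let $\tau_1,\ldots,\tau_k$ be the contact times, and let $\omega>0$. There exist an open ball $W\subset\mathcal D$ about $x_0$ and disjoint compact neighborhoods $I_i$ of $\tau_i$ in $\mathcal T_*$ such that:

- $\|z'(x,\tau)-z'(x_0,\tau_i)\|\le\omega$ on $W\times I_i$.
- $z(x,\tau)-h_*(x)$ has a positive lower bound for $x\in W$ and $\tau\notin\bigcup_iI_i$.
- The functions $m_i(x)\triangleq\min_{\tau\in I_i}z(x,\tau)$ are the first $k$ components of a bi-Lipschitz map $\Psi$ from $W$ onto a neighborhood of $\Psi(x_0)=0$.

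In particular, $h_*=\min_im_i$ on $W$.

*(b)* There exists $C>0$ such that $\operatorname{vol}\{0\le h_*<t\}\le Ct$ for all $t>0$.

*Proof.* To prove (a), note that we may decrease $\omega$. The first two properties follow from continuity and compactness. The function $m_i(x)-z'(x_0,\tau_i)(x-x_0)$ is a minimum of $\omega$-Lipschitz functions, so it is $\omega$-Lipschitz on $W$. Complete the rows $z'(x_0,\tau_i)$ to an invertible matrix $A$. Let $\Psi(x)$ be $A(x-x_0)$ with its first $k$ components replaced by $m_1,\ldots,m_k$. For small $\omega$, the map $\Psi$ is a small Lipschitz perturbation of an invertible affine map. Hence, it is bi-Lipschitz and open.

To prove (b), cover the compact set $\{h_*=0\}$ by finitely many such balls. For small $t$, they also cover $\{0\le h_*<t\}$. In each ball, $\Psi$ maps this set into a union of $k$ bounded slabs of width $t$. For the remaining values of $t$, use $\operatorname{vol}\mathcal S_*<\infty$. $\square$

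We also need to compare minimizers when the prediction is tilted.

**Proposition 3.** Let $\mathcal R$ be $\mathcal T$ or $\mathcal T_*$. Suppose that $\sigma$ minimizes $t\mapsto z(x,t)+at$ on $\mathcal R$, that $\tau$ minimizes $t\mapsto z(y,t)+bt$ on $\mathcal R$, and that $\sigma<\tau$. Then,

$$
s(y,\sigma,\tau)+b\le0\le s(x,\sigma,\tau)+a.
$$

*Proof.* Compare the values of each function at $\sigma$ and $\tau$, and divide by $\tau-\sigma$. $\square$

Taking $x=y$ shows that a strictly larger slope cannot have a later minimizer.

**Example 1.** Consider the planar robot $\dot x=u$ with $\mathcal U=[-8,8]^2$. Let $u_{\rm b}$ be smooth and equal to $-x$ on $\mathcal D=\{\|x\|\le7\}$. Let $o\triangleq[\,3\ \ 0\,]^{\rm T}$, $q(x)\triangleq\|x-o\|^2-1$, and

$$
h_{\rm s}(x)=(36-\|x\|^2)\,q(x),\qquad h_{\rm b}(x)=1-\|x\|^2,\qquad T=\log5 .
$$

Assumption 1 holds, and $\phi(x,\tau)=e^{-\tau}x$ on $\mathcal D$. Thus, $\mathcal S_*$ is the part of the disk $\|x\|\le5$ that is visible from the origin past the obstacle $\{q<0\}$.

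Each state has at most one contact time in $[0,T]$, and all contact gradients are nonzero. There are two corners, where the rays tangent to the obstacle meet the circle $\|x\|=5$. The two contact gradients at each corner are orthogonal, so Assumption 2(a) holds.

At a point of tangency $y$, the vectors $y$ and $y-o$ are nonzero and orthogonal. Hence, $q'(y)=2(y-o)^{\rm T}$ and $(L_{\tilde f}q)'(y)=-2(2y-o)^{\rm T}$ are independent, and $L_{\tilde f}^2q(y)=16>0$. The positive factor $36-\|x\|^2$ preserves independence and positivity. Therefore, Assumption 2(b) holds, and each point of a tangent ray with $\sqrt8<\|x\|<5$ is a simple graze. $\triangle$

## 5. Safety Using a Tilt-Averaged Barrier Function

This section constructs a BF that addresses (O1)–(O3). Let $\theta>0$ be the *tilt*, let $\mu\in[0,\theta]$ be the *bias*, and define

$$
h(x)\triangleq\frac1{2\theta}\int_{-\theta-\mu}^{\theta-\mu}\ \min_{\tau\in\mathcal T}\,\big[z(x,\tau)+a\tau\big]\,{\rm d}a\;-\;\frac{l_4T_{\rm s}^2}8,\qquad\mathcal S\triangleq\{h\ge0\}.\tag{3}
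$$

To see the purpose of the tilt, consider the parabola $z(\tau)=z_0+\frac k2(\tau-\hat\tau)^2$ with $k>0$. Its tilted minimum over $\mathbb R$ is $z_0+a\hat\tau-a^2/(2k)$, and the average over $a\in[-\theta,\theta]$ is $z_0-\theta^2/(6k)$. The first-order term cancels.

Let $\tau_a(x)$ be the smallest minimizer in (3). For the analysis, let $\tau_+(x)$ be the smallest minimizer of $z(x,\tau)+\theta\tau$ on $\mathcal T_*$, and let $\tau_-(x)$ be the largest minimizer of $z(x,\tau)-\theta\tau$ on $\mathcal T_*$. These functions are semicontinuous and hence measurable. By Proposition 3,

$$
d(x)\triangleq\tau_-(x)-\tau_+(x)\in[0,2T].
$$

The following theorem does not require Assumption 2.

**Theorem 1.** Suppose that Assumption 1 holds, and consider $h$ given by (3).

*(a)* The function $h$ is continuously differentiable, and

$$
h'(x)=\frac1{2\theta}\int_{-\theta-\mu}^{\theta-\mu}z'(x,\tau_a(x))\,{\rm d}a.\tag{4}
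$$

For every $N$, $h'$ is Lipschitz on $\mathcal D$ with constant $l_2+2Tl_3^2/\theta$.

*(b)* We have $\mathcal S\subseteq\mathcal S_*$, and for all $x\in\mathcal D$,

$$
0\le h_*(x)-h(x)\le\tfrac14\theta\,d(x)+2T\mu+\tfrac18l_4T_{\rm s}^2.\tag{5}
$$

*(c)* There exist $\theta_0,\alpha_0>0$ such that if $\theta,T_{\rm s}\le\theta_0$, $\ \mu>\frac12l_4T_{\rm s}$, and $\alpha\ge\alpha_0$, then for all $x\in\mathcal S$,

$$
L_fh(x)+L_gh(x)u_{\rm b}(x)+\alpha h(x)>0 .
$$

*Proof.* To prove (a), fix $x$. For all but finitely many $a$, the minimizer in (3) is unique, and it is then constant near $x$. The integrand in (3) is locally Lipschitz in $x$, uniformly in $a$. Thus, dominated convergence gives (4) and the continuity of $h'$.

Next, let $x,y\in\mathcal D$ and $r>l_3\|x-y\|$. The secant slopes at $x$ and $y$ differ by less than $r$. Hence, Proposition 3 places both $\tau_a(x)$ and $\tau_a(y)$ in $[\tau_{a+r}(x),\tau_{a-r}(x)]$. Since $\tau_a(x)$ is nonincreasing in $a$ with values in $[0,2T]$,

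$$
\int_{\mathbb R}|\tau_a(x)-\tau_a(y)|\,{\rm d}a\le\int_{\mathbb R}[\tau_{a-r}(x)-\tau_{a+r}(x)]\,{\rm d}a\le4Tr.
$$

Moreover, $\|z'(x,\sigma)-z'(y,\tau)\|\le l_2\|x-y\|+l_3|\sigma-\tau|$. Substituting into (4) and letting $r\downarrow l_3\|x-y\|$ gives (a).

To prove (b), let $x\in\mathcal D$ and $\bar h_*(x)\triangleq\min_{\tau\in\mathcal T}z(x,\tau)$. A minimizer of $z(x,\cdot)$ on $\mathcal T_*$ either belongs to $\mathcal T$, or satisfies $\dot z=0$ and lies within $T_{\rm s}/2$ of a sample time. Therefore,

$$
\bar h_*(x)\le h_*(x)+\tfrac18l_4T_{\rm s}^2.\tag{6}
$$

The integrand in (3) is at most $\bar h_*(x)+a\tau_0(x)$, and the mean of $a$ is $-\mu\le0$. Thus, (6) gives $h\le h_*$ on $\mathcal D$. Taking $\tau=0$ in (3) gives $h\le h_{\rm s}$ on $\mathbb R^n$. Hence, $\mathcal S\subset\mathcal D$ and $\mathcal S\subseteq\mathcal S_*$.

For the other inequality, let $\psi(a)\triangleq\min_{\tau\in\mathcal T_*}[z(x,\tau)+a\tau]$. For $|a|<\theta$, all minimizers lie in $[\tau_+(x),\tau_-(x)]$. Hence, $\psi(a)\ge h_*(x)+a\tau_+(x)$ for $0\le a<\theta$, and $\psi(a)\ge h_*(x)+a\tau_-(x)$ for $-\theta<a\le0$. The mean of $\psi$ on $[-\theta,\theta]$ is therefore at least $h_*(x)-\theta d(x)/4$. The integrand in (3) at slope $a-\mu$ is at least $\psi(a)-2T\mu$, which gives (5).

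To prove (c), note that each slope in (3) satisfies $|a|\le2\theta$. Thus, $z(x,\tau_a(x))\le\bar h_*(x)+4\theta T$ and $h(x)\ge\bar h_*(x)-4\theta T-\frac18l_4T_{\rm s}^2$. Together, these imply

$$
z(x,\tau_a(x))\le h(x)+8\theta T+\tfrac18l_4T_{\rm s}^2.\tag{7}
$$

By compactness, there exists $\delta>0$ such that $h_{\rm s}>\delta$ on $\mathcal S_{\rm b}$ and $L_{\tilde f}h_{\rm b}\ge\delta$ on $\{0\le h_{\rm b}\le\delta\}$. Choose $\theta_0\le\delta/2$ such that $8\theta_0T+\frac18l_4\theta_0^2\le\delta/2$.

First, let $0\le h(x)\le\delta/2$. Then, (7) gives $z(x,\tau_a(x))\le\delta$. Since $\phi(x,T)\in\mathcal S_{\rm b}$, we have $z(x,T)>\delta$, so $\tau_a(x)\ne T$. Two cases remain.

- If $\tau_a(x)=2T$, then (2) gives $z'(x,\tau_a(x))\tilde f(x)\ge\delta\ge-a$.
- If $\tau_a(x)<T$, then comparison with the next sample gives $s(x,\tau_a(x),\tau_a(x)+T_{\rm s})\ge-a$. Hence, (2) gives $z'(x,\tau_a(x))\tilde f(x)\ge-a-\frac12l_4T_{\rm s}$.

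Averaging with (4) yields $L_{\tilde f}h(x)\ge\mu-\frac12l_4T_{\rm s}>0$.

Finally, let $h(x)>\delta/2$. Since $\|h'\|\le l_1$ on $\mathcal D$, the inequality in (c) holds if $\alpha_0>2l_1\max_{\mathcal D}\|\tilde f\|/\delta$. $\square$

Part (c) gives (O3). In the terminology of [1], the feasibility metric with zero margin is positive on all of $\mathcal S$.

The integral in (3) does not need quadrature. A sample is the unique minimizer of $z(x,\tau)+a\tau$ exactly when it is a vertex of the lower convex hull of the samples and $-a$ lies strictly between the adjacent edge slopes. Since the times are sorted, the hull takes $O(N)$ operations [20]. Algorithm 1 gives the resulting formulas.

> **Algorithm 1: Evaluation of the tilt-averaged BF**
>
> 1. Compute $z(x,\tau)$ and $z'(x,\tau)$ for $\tau\in\mathcal T$ from the flow and its sensitivity, as in [1].
> 2. Find the lower convex hull of the points $(\tau,z(x,\tau))$.
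> 3. For each vertex $\tau$, let $p_\tau^-$ and $p_\tau^+$ be its left and right edge slopes, clipped to $[\mu-\theta,\mu+\theta]$. Use $-\infty$ and $+\infty$ for the two missing end slopes.
> 4. Set $\lambda_\tau\leftarrow(p_\tau^+-p_\tau^-)/(2\theta)$.
> 5. Summing over the vertices, return
> $$h=\sum_\tau\lambda_\tau\Big[z(x,\tau)-\frac{p_\tau^++p_\tau^-}2\,\tau\Big]-\frac{l_4T_{\rm s}^2}8,\qquad h'=\sum_\tau\lambda_\tau z'(x,\tau).$$

The next theorem is the main upper bound. The error in (5) can be of order $\theta$ at individual states, but the tilt costs a volume of order only $\theta^2$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. There exist $C,\theta_1>0$ such that if $\theta,T_{\rm s}\le\theta_1$ and $\mu\in[0,\theta]$, then $h$ is certified and satisfies:

*(a)* $K(h)\le C/\theta$.

*(b)* $V(h)\le C(\theta^2+\mu+T_{\rm s}^2)$.

*Proof.* Proposition 2(a) shows that $h_*$ is positive somewhere. Thus, Theorem 1(b) implies that $h$ is certified for small $\theta_1$.

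To prove (a), it suffices by Theorem 1(a) to bound $\|h'\|$ from below on $\{h=0\}$. Assume for contradiction that there is a sequence with $\theta,T_{\rm s}\to0$ and zeros $x$ of $h$ such that $h'(x)\to0$. Along a subsequence, $x\to x_0\in\mathcal S_*$. By (7), $z(x,\tau_a(x))\to0$ uniformly over the slopes in (3). Hence, $h_*(x_0)=0$, and the times $\tau_a(x)$ approach the set of contact times of $x_0$ uniformly. Assumption 2(a) provides $v$ such that $z'(x_0,\tau)v=1$ at every contact time. Then, (4) gives $h'(x)v\to1$, which is a contradiction.

To prove (b), define $E_\theta\triangleq\{x\in\mathcal S_*:h_*(x)<\theta d(x)/2\}$. By (5),

$$
\mathcal S_*\setminus\mathcal S\subseteq E_\theta\cup\{0\le h_*<4T\mu+\tfrac14l_4T_{\rm s}^2\}.
$$

Proposition 2(b) bounds the volume of the second set. It remains to show that $\operatorname{vol}E_\theta=O(\theta^2)$.

*Step 1: Localization.* Let $x\in E_\theta$, so $d(x)>0$ and $\tau_+(x)\le T$. Each minimizer of $z(x,\cdot)$ on $\mathcal T_*$ lies in $[\tau_+(x),\tau_-(x)]$. Comparing it with $\tau_+(x)$ gives $z(x,\tau_+(x))\le h_*(x)+\theta d(x)$. Together with Proposition 3, this yields

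$$
0\le z(x,\tau_+(x))\le\tfrac32\theta\,d(x),\qquad|s(x,\tau_+(x),\tau_-(x))|\le\theta.\tag{8}
$$

Consider the compact set

$$
Z\triangleq\{(x,\sigma,\tau)\in\mathcal S_*\times[0,T]\times\mathcal T_*:\ z(x,\sigma)=s(x,\sigma,\tau)=0\}.
$$

At each point of $Z$, the rows $z'(x,\sigma)$ and $s'(x,\sigma,\tau)$ are independent. This follows from Assumption 2(a) if $\sigma\ne\tau$, and from Assumption 2(b) if $\sigma=\tau$. Use these rows as the first two linear coordinates, and write $x=(\xi,\eta,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. The point then has a relatively open neighborhood $W\times I\times J$, with $W$ a ball, on which $z(x,\sigma)$ and $s(x,\sigma,\tau)$ satisfy

$$
|\partial_\xi z-1|,\quad|\partial_\eta z|,\quad|\partial_\xi s|,\quad|\partial_\eta s-1|\ \le\ \tfrac14.\tag{9}
$$

Finitely many such neighborhoods cover $Z$, and they do not depend on $\theta$. By (8) and compactness, for small $\theta$ they contain every triple $(x,\tau_+(x),\tau_-(x))$ with $x\in E_\theta$.

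Fix one neighborhood and one value of $w$. Let $E$ be the planar set of points of $E_\theta$ that have this value of $w$ and whose triple lies in this neighborhood.

*Step 2: Comparison of two states.* Let $x_1,x_2\in E$. Since $z(x_1,\cdot)\ge0$, (8) gives

$$
z(x_2,\tau_+(x_2))-z(x_1,\tau_+(x_2))\le\tfrac32\theta\,d(x_2).
$$

If $\xi_2\ge\xi_1$, then (9) bounds the left side from below by $\frac34(\xi_2-\xi_1)-\frac14|\eta_2-\eta_1|$. Exchanging the two states if necessary, we obtain

$$
|\xi_2-\xi_1|\le2\theta\max\{d(x_1),d(x_2)\}+\tfrac13|\eta_2-\eta_1|.\tag{10}
$$

Next, suppose that $\eta_2\ge\eta_1$ and that $\sigma\triangleq\tau_+(x_1)$ is less than $\tau\triangleq\tau_-(x_2)$. Since $(\sigma,\tau)\in I\times J$, Proposition 3, (9), and (10) give

$$
2\theta\ge s(x_2,\sigma,\tau)-s(x_1,\sigma,\tau)\ge\tfrac34(\eta_2-\eta_1)-\tfrac14|\xi_2-\xi_1|\ge\tfrac23(\eta_2-\eta_1)-\theta T.
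$$

Thus, with $\ell\triangleq\frac32(2+T)\theta$,

$$
\eta_2-\eta_1>\ell\quad\Longrightarrow\quad\tau_-(x_2)\le\tau_+(x_1).\tag{11}
$$

*Step 3: Summation.* Divide the plane into the strips $j\ell\le\eta<(j+1)\ell$, where $j\in\mathbb Z$. Let $d_j$ be the supremum of $d$ over the points of $E$ in strip $j$, or zero if there are none.

Select one point of $E$ from each even strip that meets $E$. By (11), their intervals $[\tau_+,\tau_-]\subseteq[0,2T]$ have disjoint interiors. The same holds for the odd strips, so $\sum_jd_j\le4T$.

By (10), each line of constant $\eta$ in strip $j$ meets $E$ in a set of diameter at most $2\theta d_j$. Hence, the area of $E$ is at most

$$
\sum_j2\theta d_j\ell\le12T(2+T)\theta^2.
$$

Integrating over the bounded range of $w$ and summing over the finitely many neighborhoods gives $\operatorname{vol}E_\theta=O(\theta^2)$. $\square$

## 6. Lower Bound for Every Certified Barrier Function

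The following theorem shows that the exponent in Theorem 2 cannot be improved. It places no restriction on how the BF is computed.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $\mathcal S_*$ has a corner. There exists $c>0$ such that, for all $K\ge1$, every certified $\hat h$ with $K(\hat h)\le K$ satisfies $V(\hat h)\ge cK^{-2}$.

*Proof.* Let $x_0$ be a corner, and let $\tau_1,\tau_2$ be two of its contact times. Let $\nu_i$ be the unit vector along $z'(x_0,\tau_i)^{\rm T}$. Since $\nu_1\ne\nu_2$, there exists $\omega>0$ such that every unit vector $\nu$ satisfies

$$
\max_{i\in\{1,2\}}\|z'(x_0,\tau_i)\|\,(1-\nu_i^{\rm T}\nu)\ge4\omega.\tag{12}
$$

Apply Proposition 2(a) with this $\omega$. For $r_0\in(0,1]$ and $r\triangleq r_0/K$, define

$$
Q\triangleq\Psi^{-1}\big([0,\omega r]^2\times[0,r_0]^{n-2}\big).
$$

Fix $r_0$ so small that, for all $K\ge1$, this box lies in $\Psi(W)$ and all points within distance $2r_0$ of $Q$ lie in $W$. Then, $Q$ is a connected subset of $\mathcal S_*$ that contains $x_0$. Since $\Psi$ is Lipschitz, $\operatorname{vol}Q\ge cK^{-2}$ for some $c>0$. Thus, it suffices to show that $\hat h<0$ on $Q$.

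Assume for contradiction that $\hat h\ge0$ somewhere on $Q$. Since $x_0$ is a boundary point of $\mathcal S_*$, we have $\hat h(x_0)\le0$. Hence, $\hat h(p)=0$ for some $p\in Q$. Let $\nu$ be the unit vector along $\hat h'(p)^{\rm T}$, let $i$ attain the maximum in (12), and define $v\triangleq r(\nu-\nu_i)$.

Since $\nu^{\rm T}v=\|v\|^2/(2r)$ and $K\le1/r$,

$$
\hat h(p+v)\ge\|\hat h'(p)\|\big(\nu^{\rm T}v-\tfrac K2\|v\|^2\big)\ge0.
$$

Therefore, $p+v\in\mathcal S_*$. However, (12) and $\|v\|\le2r$ give

$$
m_i(p+v)\le m_i(p)+z'(x_0,\tau_i)v+\omega\|v\|\le\omega r-4\omega r+2\omega r<0,
$$

which is a contradiction. $\square$

**Corollary 1.** Under the hypotheses of Theorem 3,

$$
\inf\{V(\hat h):\hat h\text{ is certified and }K(\hat h)\le K\}=\Theta(K^{-2})\quad\text{as }K\to\infty.
$$

The same order holds if (O3) is also required.

*Proof.* The lower bound is Theorem 3. For the upper bound, let $C$ be as in Theorem 2, and take $\theta=C/K$, $\mu=\theta^2$, and $T_{\rm s}\le\theta^2/l_4$. For large $K$, Theorems 1(c) and 2 both apply. $\square$

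**Remark 1.** These parameters can be met with $N=O(K^2)$ samples. If (O3) is not required, then $\mu=0$ and $N=O(K)$ give the same order of lost volume.

## 7. Lower Bound for the Soft-Minimum Barrier Function

This section shows that no tuning of (1) attains the order in Corollary 1. Coarse samples can miss a graze, which forces a large margin. Fine samples have nearly equal values near the graze, which lowers the soft minimum. In either case, a layer is lost along a piece of the boundary away from the corners.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold and that $\mathcal S_*$ has a corner and a simple graze. There exist $c,V_0>0$ with the following property. For all $N\ge1$, $\rho>0$, and $\epsilon\ge0$ such that $\hat h\triangleq h_\rho-\epsilon$ is certified and $V(\hat h)\le V_0$:

*(a)* $V(\hat h)\ge c/\rho$.

*(b)* $K(\hat h)\ge c\rho$.

Consequently, every certified $\hat h$ of this form satisfies $V(\hat h)\ge\min\{V_0,\,c^2/K(\hat h)\}$.

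*Proof.* Consider any sequence of parameters $(N,\rho,\epsilon)$ for which $\hat h$ is certified and $V(\hat h)\to0$. It suffices to show that $\rho V(\hat h)$ and $K(\hat h)/\rho$ have positive lower limits along every such sequence.

Let $x_{\rm g}$ be a simple graze with contact time $\tau_{\rm g}$. By the implicit function theorem, near $x_{\rm g}$ the function $z(x,\cdot)$ has a unique minimizer $\hat\tau(x)$, which is continuously differentiable. The flow identity preceding (2) gives $L_{\tilde f}h_*=0$ and $L_{\tilde f}\hat\tau=-1$ there. Moreover, $h_*'(x_{\rm g})\ne0$ by Assumption 2(a).

Thus, $h_*$ and $\hat\tau$ are two of the coordinates of a continuously differentiable chart. Let $B\subset\mathcal D$ be a small box in this chart, centered at $x_{\rm g}$. There exist $k_1,k_2>0$ such that, for $x\in B$ and $\tau\in\mathcal T_*$,

$$
k_1(\tau-\hat\tau(x))^2\le z(x,\tau)-h_*(x)\le k_2(\tau-\hat\tau(x))^2.\tag{13}
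$$

The zeros of $h_*$ in $B$ are boundary points of $\mathcal S_*$. Since $\hat h$ is certified,

$$
h_\rho(x)\le\epsilon\quad\text{for all }x\in B\text{ with }h_*(x)=0.\tag{14}
$$

We first show that

$$
\epsilon\to0,\qquad\rho\to\infty,\qquad(\log N)/\rho\to0,\qquad T_{\rm s}\to0.\tag{15}
$$

The point $y\triangleq\phi(x_{\rm g},\tau_{\rm g})$ lies in $\mathcal S_*$ and satisfies $h_{\rm s}(y)=0$. By Proposition 2(a), each neighborhood of $y$ meets $\mathcal S_*$ in positive volume. Since $V(\hat h)\to0$, there are states $x\to y$ with $h_\rho(x)\ge\epsilon$. Using $z(x,\tau)\le h_{\rm s}(x)+l_0\tau$ in (1) gives

$$
\epsilon+\frac1\rho\log\sum_{\tau\in\mathcal T}e^{-\rho l_0\tau}\le h_{\rm s}(x)\to0.
$$

The sum is at least $1+e^{-2\rho l_0T}$, so $\epsilon\to0$ and $\rho\to\infty$. For each $t\in(0,1)$, the sum is also at least $tNe^{-\rho l_0tT}$. Hence, $\limsup(\log N)/\rho\le l_0tT$, and $t$ is arbitrary.

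Finally, suppose that $N$ is constant along a subsequence. Choose $x\in B$ with $h_*(x)=0$ and $\hat\tau(x)\notin\mathcal T$. Then, $h_\rho(x)\to\bar h_*(x)>0$, which contradicts (14). This proves (15).

To prove (a), choose $b_0>0$ such that, for all $b\ge b_0$,

$$
3\sum_{j=0}^\infty e^{-k_1b(j+1/2)^2}\le e^{-k_1b/8}.\tag{16}
$$

Then, choose $\zeta\in(0,\frac12)$ so small that $k_2\zeta^2\le k_1/16$ and

$$
c_0\triangleq\log\big(e^{-k_2b_0\zeta^2}+e^{-4k_2b_0}\big)>0.
$$

Let $B_\zeta$ be the set of $x\in B$ for which $\hat\tau(x)$ is within $\zeta T_{\rm s}$ of a sample time. We consider two cases.

First, let $\rho T_{\rm s}^2\ge b_0$. For small $T_{\rm s}$, there exists $x\in B$ with $h_*(x)=0$ and with $\hat\tau(x)$ midway between consecutive sample times. At this state, (13) and (16) give $h_\rho(x)\ge k_1T_{\rm s}^2/8$. The factor $3$ in (16) covers the earlier samples, the later samples, and the terminal term. Thus, (14) gives $\epsilon\ge k_1T_{\rm s}^2/8$. It follows that, on $B_\zeta$,

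$$
\hat h\le h_*+k_2\zeta^2T_{\rm s}^2-\tfrac18k_1T_{\rm s}^2\le h_*-\frac{k_1b_0}{16\rho}.
$$

Next, let $\rho T_{\rm s}^2<b_0$. For $x\in B_\zeta$, one sample time is within $\zeta T_{\rm s}$ of $\hat\tau(x)$, and another is within $2T_{\rm s}$. Keeping only these two terms in (1) and using (13) gives $\hat h\le h_*-c_0/\rho$ on $B_\zeta$.

In both cases, $\hat h<0$ on $B_\zeta\cap\{0\le h_*<c_1/\rho\}$, where $c_1\triangleq\min\{c_0,k_1b_0/16\}$. As $T_{\rm s}\to0$, the fraction of the $\hat\tau$ range of $B$ that belongs to $B_\zeta$ tends to $2\zeta$. Since $h_*$ and $\hat\tau$ are coordinates, this set eventually has volume at least a fixed positive multiple of $1/\rho$. This gives (a).

To prove (b), let $x_0$ be a corner with contact times $\tau_1,\ldots,\tau_k$. Choose $v$ such that $z'(x_0,\tau_1)v=1$ and $z'(x_0,\tau_i)v=-1$ for $i\ge2$. Apply Proposition 2(a) with $\omega=1/(2\|v\|)$. Then, $z'v\ge\frac12$ on $W\times I_1$, and $z'v\le-\frac12$ on $W\times I_i$ for $i\ge2$. Fix $t>0$ such that $x_0\pm tv\in W$.

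The weights $\lambda_\tau(x)\triangleq e^{-\rho(z(x,\tau)-h_\rho(x))}$ sum to one over $\mathcal T$. For each fixed $\delta>0$, (6) shows that the samples with $z(x,\tau)\ge h_*(x)+\delta$ have total weight at most

$$
(N+2)e^{-\rho(\delta-l_4T_{\rm s}^2/8)},
$$

which tends to zero by (15). In particular, the weight outside $\bigcup_iI_i$ tends to zero uniformly on $W$.

At $x_0-tv$, we have $m_1\le-t/2$ and $m_i\ge t/2$ for $i\ge2$. Hence, the weight of $I_1$ tends to one there. At $x_0+tv$, the signs are reversed, and this weight tends to zero. Thus, eventually there is a point on the segment where $I_1$ has weight $\frac12$ and the other sets $I_i$ have total weight at least $\frac14$. At that point, the $\lambda$-weighted variance of $z'v$ is at least $\frac18$. Differentiating (1) twice gives

$$
v^{\rm T}h_\rho''v=\sum_{\tau\in\mathcal T}\lambda_\tau\,v^{\rm T}z''v-\rho\operatorname{Var}_\lambda(z'v)\le l_2\|v\|^2-\frac\rho8.
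$$

Since $\|h_\rho'\|\le l_1$ on $\mathcal D$, we obtain $K(\hat h)\ge\big(\rho/(8\|v\|^2)-l_2\big)/l_1$, which gives (b). $\square$

**Remark 2.** The safety guarantee in [1, Theorem 1(d)] uses a margin $\epsilon\ge c_2T_{\rm s}$, where $c_2>0$ is fixed. With such a margin, part (a) improves to $V(\hat h)\ge c(\log\rho)/\rho$, possibly with smaller $c$ and $V_0$. To see this, consider the sequence in the proof. If $T_{\rm s}\ge\rho^{-3/4}$, then (13) and (15) eventually give $\hat h\le h_*-\frac12c_2\rho^{-3/4}$ on $B$. Otherwise, at least $\rho^{1/4}$ sample times lie within $\rho^{-1/2}$ of $\hat\tau(x)$, so $\hat h\le h_*-(\frac14\log\rho-k_2)/\rho$ on $B$.

**Example 2.** The robot in Example 1 satisfies the hypotheses of Theorems 1–4. Suppose that all but a small area $V$ of $\mathcal S_*$ must be retained. Every certified soft-minimum BF then has curvature $\Omega(V^{-1})$, because it loses a layer along the edges of the obstacle's shadow. In contrast, Algorithm 1 with the parameters of Corollary 1 retains this area with curvature $O(V^{-1/2})$ and a strictly feasible constraint. The two corners prevent any certified BF from having a better order. $\triangle$

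## References

[1] P. Rabiee, J. B. Hoagg, Soft-minimum and soft-maximum barrier functions for safety with actuation constraints, arXiv:2305.10620.

[2] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada, Control barrier function based quadratic programs for safety critical systems, IEEE Trans. Autom. Control 62 (2017).

[3] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, A. D. Ames, A scalable safety critical control framework for nonlinear systems, IEEE Access 8 (2020).

[4] Y. Chen, M. Jankovic, M. Santillo, A. D. Ames, Backup control barrier functions: Formulation and comparative study, IEEE Conf. Decis. Control, 2021.

[5] A. Alan, B. De Schutter, Uniform feasibility for smoothed backup control barrier functions, arXiv:2511.13499.

[6] A. Coker, L. Cui, Exact-Safe MPPI: Safety-aware sampling with nonsmooth control barrier functions, arXiv:2610.07369.

[7] M. H. Cohen, P. Ong, P. Mestres, A. D. Ames, Safety filtering with an infinite number of constraints, arXiv:2604.15477.

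[8] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, A. D. Ames, SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints, arXiv:2604.03536.

[9] A. Singletary, A. Swann, Y. Chen, A. D. Ames, Onboard safety guarantees for racing drones: High-speed geofencing with control barrier functions, IEEE Robot. Autom. Lett. 7 (2022).

[10] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis, Optimal approximation–smoothness tradeoffs for soft-max functions, arXiv:2010.11450.

[11] T. Samakhoana, B. Grimmer, An elementary proof of the near optimality of LogSumExp smoothing, arXiv:2512.10825.

[12] A. Martins, R. Astudillo, From softmax to sparsemax: A sparse model of attention and multi-label classification, Int. Conf. Mach. Learn., 2016.

[13] S. S. Damera, R. Matheu, J. S. Baras, C. Belta, SparseMax-dSTL: Sound robustness with horizon-independent gradient allocation for temporal logic trajectory optimization, arXiv:2610.23837.

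[14] S. Uzun, B. Açıkmeşe, Smooth and exact parameterization of continuous-time signal temporal logic specifications for trajectory optimization, arXiv:2604.04245.

[15] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach, Learning with differentiable perturbed optimizers, Adv. Neural Inf. Process. Syst., 2020.

[16] N. Agarwal, A. Gonen, E. Hazan, Learning in non-convex games with an optimization oracle, Conf. Learn. Theory, 2019.

[17] A. S. Suggala, P. Netrapalli, Online non-convex learning: Following the perturbed leader is optimal, Algorithmic Learn. Theory, 2020.

[18] K. P. Wabersich, M. N. Zeilinger, Predictive control barrier functions: Enhanced safety mechanisms for learning-based control, IEEE Trans. Autom. Control 68 (2023).

[19] V. Guillemin, A. Pollack, Differential Topology, Prentice-Hall, 1974.

[20] A. M. Andrew, Another efficient algorithm for convex hulls in two dimensions, Inf. Process. Lett. 9 (1979).
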